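\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,mathrsfs}
\newtheorem{thm}{Theorem}
\newtheorem{rmk}{Remark}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\begin{center}
{\Large\textbf{A short proof of the $k$-sample limit theorem for the generalized maximum mean discrepancy}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract.} Balogoun, Nkiet and Ogouyandjou (2018) found the limiting null distribution of a kernel statistic for testing whether $k$ distributions coincide. This note gives a short proof of their theorem under the same assumptions. The samples are paired with the Gaussian variables that appear in the limit, and the characteristic function of the resulting real variable is computed in two ways. No truncation or tail estimate is needed, and the central limit theorem is used only in dimension one.

\section{Introduction}

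The $k$-sample problem asks whether $k$ independent samples come from one distribution. For real data, the classical answers compare empirical distribution functions (Kiefer, 1959; Scholz and Stephens, 1987). Kernel methods apply to more general data. Gretton et al (2012) based a two-sample test on the maximum mean discrepancy (MMD). Balogoun et al (2018) then defined a generalized maximum mean discrepancy (GMMD) for $k$ distributions. Their main theorem says that, under the null hypothesis, its rescaled estimator converges to a series of quadratic forms in Gaussian variables.

The difficulty is that this series is infinite. Balogoun et al (2018) cut it after finitely many terms, find the limit of the finite part, bound the remainders of the statistic and of the limit, and combine the three estimates. This is the usual scheme for degenerate $U$-statistics (Serfling, 1980, Section 5.5.2). The most economical alternative we know is to prove weak convergence in a separable Hilbert space and then take a squared norm, as Fern\'andez and Rivera (2022) do for the MMD and other kernel statistics. Their proof also combines finite-dimensional convergence, a uniform tail condition and a theorem on iterated limits. Quoting the central limit theorem in Hilbert space only moves this approximation into the reference.

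The proof below does without that approximation. Up to a constant and a negligible term, the statistic is a nonnegative variable $Q_n$, which must be shown to converge to a variable $Q$ built from a Gaussian family $Y$. We write down one real variable $L_n$ with two properties. Given the samples, it is exactly $\mathcal N(0,Q_n)$. Given $Y$, it is a normalized sum of independent real variables, with variance $Q$. The ordinary central limit theorem then yields
\[
\E\,e^{-t^2Q_n/2}=\E\,e^{\mathrm{i}tL_n}\longrightarrow\E\,e^{-t^2Q/2},
\]
which is convergence of the Laplace transforms.

Linearizing a square by a Gaussian average is an old device, known in physics as the Hubbard--Stratonovich transformation and also used in work on normal approximation in Hilbert spaces. The closest argument we know is in D\"umbgen and Zerial (2011, proof of Theorem 2.1), who deduce the convergence of a squared norm from that of a Gaussian projection in their study of high-dimensional distributions. What is added here is the observation that, with a symmetric pairing, conditioning on the Gaussian variables both proves the convergence of the projection and produces the limit $Q$ itself.

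Section 2 collects the facts needed about the kernel, and Section 3 recalls the GMMD. The theorem is stated and proved in Section 4.

\section{Notation and preliminaries}

Let $(\mathcal X,\mathcal B)$ be a measurable space, and let $\mathcal H$ be a reproducing kernel Hilbert space of real functions on $\mathcal X$, with kernel $K$. Writing $\Phi(x)=K(x,\cdot)$, we have $f(x)=\langle f,\Phi(x)\rangle_{\mathcal H}$ for $f\in\mathcal H$. The kernel is jointly measurable, as is implicit whenever its integral operator is considered, and it satisfies

\medskip
$(\mathscr A_1):$ $\|K\|_\infty=\sup_{x,y}K(x,y)<+\infty$.
\medskip

\noindent Each $f\in\mathcal H$ is then bounded by $\|K\|_\infty^{1/2}\|f\|_{\mathcal H}$. It is measurable, being a pointwise limit of linear combinations of the $\Phi(x)$.

Let $X,X'$ be independent with distribution $\mathbb P$. The mean element of $\mathbb P$ is the vector $m\in\mathcal H$ representing the functional $f\mapsto\E f(X)$, and the centered kernel is
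\[
\widetilde K(x,y)=\langle\Phi(x)-m,\Phi(y)-m\rangle_{\mathcal H}=K(x,y)-m(x)-m(y)+\|m\|_{\mathcal H}^2 .
\]
Let $S$ be the integral operator on $L^2(\mathbb P)$ with kernel $\widetilde K$. Denote by $\lambda_p$ its nonzero eigenvalues, repeated according to multiplicity, and by $e_p$ corresponding orthonormal eigenfunctions. Sums over $p$ may be finite or empty. Since $\widetilde K$ is symmetric and square integrable, the Hilbert--Schmidt theorem gives $\widetilde K=\sum_p\lambda_p\,e_p\otimes e_p$ in $L^2(\mathbb P\otimes\mathbb P)$. We need the standard properties
\begin{equation}\label{eig}
\lambda_p>0,\qquad \E\,e_p(X)=0,\qquad \tau:=\sum_p\lambda_p<+\infty,
\end{equation}
\begin{equation}\label{exp}
\widetilde K(X,X')=\sum_p\lambda_p\,e_p(X)\,e_p(X')\quad\text{almost surely.}
\end{equation}

For completeness, here is a verification. Define $J:\mathcal H\to L^2(\mathbb P)$ by $Jf(x)=\langle f,\Phi(x)-m\rangle_{\mathcal H}=f(x)-\E f(X)$. Then
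\[
JJ^*g(x)=\langle g,J(\Phi(x)-m)\rangle_{L^2(\mathbb P)}=\langle g,\widetilde K(x,\cdot)\rangle_{L^2(\mathbb P)}=Sg(x).
\]
So $\lambda_p>0$, the vectors $h_p=\lambda_p^{-1/2}J^*e_p$ are orthonormal in $\mathcal H$, and $Jh_p=\lambda_p^{1/2}e_p$. Hence $e_p$ is centered and $\lambda_p=\operatorname{Var}h_p(X)$. Bessel's inequality $\sum_ph_p(x)^2\le K(x,x)$ gives $\tau\le\|K\|_\infty$. Finally, $\E\sum_p\lambda_p|e_p(X)e_p(X')|\le\tau$, so the series in (\ref{exp}) converges almost surely, necessarily to its $L^2$ sum.

Besides the law of large numbers and the central limit theorem for i.i.d.\ real variables, two textbook facts will be used (see Feller, 1971; for (b), Section XIII.1).
\begin{itemize}
\item[(a)] A series of independent centered normal variables whose variances have a finite sum $\sigma^2$ converges almost surely, and its sum is $\mathcal N(0,\sigma^2)$.
\item[(b)] If $Q_n$ and $Q$ take values in $[0,+\infty[$ and $\E e^{-sQ_n}\to\E e^{-sQ}$ for every $s>0$, then $Q_n\stackrel{\mathscr D}{\to}Q$.
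\end{itemize}

\section{The generalized maximum mean discrepancy}

Let $k\ge2$, and let $\mathbb P_1,\dots,\mathbb P_k$ be distributions on $\mathcal X$ with mean elements $m_1,\dots,m_k$. The MMD between $\mathbb P_j$ and $\mathbb P_\ell$ is $\|m_j-m_\ell\|_{\mathcal H}$.

\medskip
\noindent\textbf{Definition 1} (Balogoun et al, 2018). For positive weights $\pi_1,\dots,\pi_k$ with sum $1$,
\[
\mathrm{GMMD}^2(\mathbb P_1,\dots,\mathbb P_k;\pi)=\sum_{j=1}^k\sum_{\ell\ne j}\pi_\ell\,\|m_j-m_\ell\|_{\mathcal H}^2 .
\]
This quantity vanishes under the null hypothesis $\mathscr H_0:\mathbb P_1=\dots=\mathbb P_k$, so a large estimate of it is evidence against $\mathscr H_0$.

\section{Test statistic and asymptotic distribution}

The data are $k$ independent samples, the $j$-th consisting of $n_j\ge2$ i.i.d.\ observations $X_1^{(j)},\dots,X_{n_j}^{(j)}$ from $\mathbb P_j$. Write $n=n_1+\dots+n_k$. All limits are taken as $\min_jn_j\to+\infty$, subject to

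\medskip
$(\mathscr A_2):$ $n_j/n\to\rho_j\in\,]0,1[$ for $j=1,\dots,k$.
\medskip

\noindent In particular, $\rho_1+\dots+\rho_k=1$.

\subsection{Test statistic}

For $j\neq\ell$, Gretton et al (2012) estimate $\|m_j-m_\ell\|_{\mathcal H}^2$ without bias by
\begin{align*}
\widehat\Gamma_{j\ell}^{(n)}={}&\frac{1}{n_j(n_j-1)}\sum_{i\ne r}K(X_i^{(j)},X_r^{(j)})+\frac{1}{n_\ell(n_\ell-1)}\sum_{i\ne r}K(X_i^{(\ell)},X_r^{(\ell)})\\
&-\frac{2}{n_jn_\ell}\sum_{i,r}K(X_i^{(j)},X_r^{(\ell)}).
\end{align*}
The statistic of Balogoun et al (2018) is
\[
\widehat T_n=\sum_{j=1}^k\sum_{\ell\ne j}\frac{n_\ell}{n}\,\widehat\Gamma_{j\ell}^{(n)} .
\]

\subsection{Asymptotic distribution of $\widehat T_n$ under $\mathscr H_0$}

The notation of Section 2 now refers to the common distribution $\mathbb P$ of the observations.

\begin{thm}[Balogoun et al, 2018]
Assume $(\mathscr A_1)$, $(\mathscr A_2)$ and $\mathscr H_0$. Let $Y=(Y_{p,j})_{p\ge1,\,1\le j\le k}$ be a family of independent $\mathcal N(0,1)$ variables, and let $Z_p=\sum_{j=1}^kY_{p,j}^2$. Then $n\widehat T_n$ converges in distribution to
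\begin{equation}\label{lim}
\sum_p\lambda_p\bigg\{(k-2)(Z_p-k)+\sum_{j=1}^k\Big(\rho_j^{-1}(Y_{p,j}^2-1)-2\sum_{\ell\ne j}\rho_\ell^{1/2}\rho_j^{-1/2}Y_{p,j}Y_{p,\ell}\Big)\bigg\}.
\end{equation}
\end{thm}

\noindent The original statement describes the $Z_p$ as independent $\chi_k^2$ variables. Their relation to $Y$, made explicit here, is given in the last line of the original proof.

\medskip
\noindent\textit{Proof.} \textit{Step 1: reduction to a sum of squares.} For $x\in\mathbb R^k$, put
\[
q(x)=\sum_{j=1}^k\sum_{\ell\ne j}\rho_\ell\Big(\frac{x_j}{\sqrt{\rho_j}}-\frac{x_\ell}{\sqrt{\rho_\ell}}\Big)^2,\qquad
c=\sum_{j=1}^k\sum_{\ell\ne j}\rho_\ell\Big(\frac1{\rho_j}+\frac1{\rho_\ell}\Big).
\]
The coefficient of $x_j^2$ in $q$ is $(1-\rho_j)/\rho_j+k-1=\rho_j^{-1}+k-2$, and $c$ is the sum of these coefficients. So the expression in braces in (\ref{lim}) is $q(Y_p)-c$, where $Y_p=(Y_{p,1},\dots,Y_{p,k})$.

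As in the original proof, let $U_{p,j}=n_j^{-1/2}\sum_ie_p(X_i^{(j)})$ and $U_p=(U_{p,1},\dots,U_{p,k})$. Put
\[
Q_n=\sum_p\lambda_p\,q(U_p),\qquad Q=\sum_p\lambda_p\,q(Y_p).
\]
Both $U_p$ and $Y_p$ are centered with identity covariance. Hence $\E Q_n=\E Q=c\tau<+\infty$, and (\ref{lim}) equals $Q-c\tau$.

Adding a function of the form $a(x)+a(y)$ to $K(x,y)$ does not change $\widehat\Gamma_{j\ell}^{(n)}$, so $K$ may be replaced there by $\widetilde K$. By (\ref{exp}), almost surely,
\[
n\widehat\Gamma_{j\ell}^{(n)}=\frac{n}{n_j-1}(M_{jj}-D_j)+\frac{n}{n_\ell-1}(M_{\ell\ell}-D_\ell)-\frac{2n}{\sqrt{n_jn_\ell}}M_{j\ell},
\]
where $M_{j\ell}=\sum_p\lambda_pU_{p,j}U_{p,\ell}$ and $D_j=n_j^{-1}\sum_i\sum_p\lambda_pe_p^2(X_i^{(j)})$. The law of large numbers gives $D_j\to\tau$ in probability. Since $\E|M_{j\ell}|\le\tau$ for all $j,\ell$, the deterministic coefficients can be replaced by their limits at a cost $o_P(1)$. Summing with the weights $n_\ell/n$, we obtain
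\[
n\widehat T_n=Q_n-c\tau+o_P(1).
\]
By Slutsky's lemma, it remains to prove that $Q_n\stackrel{\mathscr D}{\to}Q$.

\medskip
\noindent\textit{Step 2: one characteristic function, computed in two ways.} The form $q$ is nonnegative, so $q(x)=|Bx|^2$ for a \emph{symmetric} $k\times k$ matrix $B$. Take $Y$ independent of the samples and, with the inner product of $\mathbb R^k$, set
\[
L_n=\sum_p\sqrt{\lambda_p}\,\langle Y_p,BU_p\rangle=\sum_p\sqrt{\lambda_p}\,\langle BY_p,U_p\rangle .
\]

First fix the samples. The terms of this series are independent centered normal variables with variances $\lambda_pq(U_p)$. By (a) and Fubini's theorem, the series converges almost surely and, for real $t$,
\begin{equation}\label{one}
\E\,e^{\mathrm{i}tL_n}=\E\,e^{-t^2Q_n/2}.
\end{equation}

Now fix $Y$ instead, with $Q<+\infty$. The $e_p$ are orthonormal and centered, so
\[
f_j=\sum_p\sqrt{\lambda_p}\,(BY_p)_j\,e_p,\qquad j=1,\dots,k,
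\]
are centered elements of $L^2(\mathbb P)$ with $\sum_j\|f_j\|_{L^2(\mathbb P)}^2=Q$. They do not depend on the sample sizes. Since almost sure and mean square limits agree, for almost every $Y$ we have
\[
L_n=\sum_{j=1}^k\frac1{\sqrt{n_j}}\sum_{i=1}^{n_j}f_j(X_i^{(j)})\quad\text{almost surely.}
\]
The central limit theorem, applied to each of these $k$ independent real sums, gives
\begin{equation}\label{two}
\E\big(e^{\mathrm{i}tL_n}\mid Y\big)\longrightarrow e^{-t^2Q/2}\quad\text{almost surely.}
\end{equation}

The left side of (\ref{two}) has modulus at most $1$. By dominated convergence and (\ref{one}), $\E e^{-t^2Q_n/2}\to\E e^{-t^2Q/2}$ for every real $t$. By (b), $Q_n\stackrel{\mathscr D}{\to}Q$. \hfill$\Box$

\begin{rmk}
When $k=2$, the definitions reduce to $q(x)=(\rho_1^{-1/2}x_1-\rho_2^{-1/2}x_2)^2$ and $c=(\rho_1\rho_2)^{-1}$. The limit $\sum_p\lambda_p(q(Y_p)-c)$ is then already in the form given in Theorem 12 of Gretton et al (2012).
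\end{rmk}

\begin{rmk}
Neither continuity of $K$ nor separability of $\mathcal H$ was used. Assumption $(\mathscr A_1)$ can be weakened to $\E K(X,X)<+\infty$. Indeed, the inequalities $f(x)^2\le\|f\|_{\mathcal H}^2K(x,x)$ and $K(x,y)^2\le K(x,x)K(y,y)$ show that $m$ exists, $J$ is bounded and $\widetilde K$ is square integrable, and Bessel's inequality gives $\tau\le\E K(X,X)$. The rest of the proof is unchanged. Positivity of the $\lambda_p$ and of $q$ is essential to Step 2, so the argument as given does not cover degenerate $U$-statistics with indefinite kernels.
\end{rmk}

\begin{thebibliography}{9}

\bibitem{bno} Balogoun ASK, Nkiet GM, Ogouyandjou C (2018) $k$-Sample problem based on generalized maximum mean discrepancy. arXiv:1811.09103.

\bibitem{dz} D\"umbgen L, Zerial P (2011) On low-dimensional projections of high-dimensional distributions. arXiv:1107.0417.

\bibitem{fel} Feller W (1971) An Introduction to Probability Theory and Its Applications, Vol.~II, 2nd edn. Wiley, New York.

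\bibitem{fr} Fern\'andez T, Rivera N (2022) A general framework for the analysis of kernel-based tests. arXiv:2209.00124.

\bibitem{gre} Gretton A, Borgwardt KM, Rasch MJ, Sch\"olkopf B, Smola AJ (2012) A kernel two-sample test. J. Mach. Learn. Res. 13:723--773.

\bibitem{kie} Kiefer J (1959) $k$-Sample analogues of the Kolmogorov--Smirnov and Cram\'er--von Mises tests. Ann. Math. Statist. 30:420--447.

\bibitem{ss} Scholz FW, Stephens MA (1987) $k$-Sample Anderson--Darling tests. J. Amer. Statist. Assoc. 82:918--924.

\bibitem{ser} Serfling RJ (1980) Approximation Theorems of Mathematical Statistics. Wiley, New York.

\end{thebibliography}

\end{document}
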